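\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\uopt}{u_{\mathrm{opt}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Quadratic growth of a stochastic control functional\\ and the diameter of the space of feedback controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the control problem that arises in importance sampling of an overdamped Langevin diffusion, started at a fixed point and stopped on leaving a bounded $C^{2,\alpha}$ domain in $\R^d$. Lie (arXiv:1603.05900) examined the convexity of the control functional using a norm that varies with the control. We regard this norm as a Riemannian metric on the time-independent $C^{1,\alpha}$ feedback controls, and ask whether the functional, although not convex in general, grows quadratically with the geodesic distance from the optimal control. For H\"older regular data, we show that it does if and only if $d\ge 3$. For $d\ge3$ the growth constant is absolute, and the space of controls has diameter exactly $2\pi$, twice that of the space of all path measures. For $d\le 2$ the diameter is infinite, and far from the optimum the sharp lower bound on the normalised excess cost is linear, with slope one. The same holds for gradient controls. We apply the results to the Laplace transform of the exit time from the bottom of a single nondegenerate well of depth $\overline V$. As the temperature $\varepsilon$ tends to zero, the distance from the zero control to the optimal one is asymptotic to $\overline V/\varepsilon$ if $d\le2$, and tends to $2\pi$ if $d\ge3$.
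\end{abstract}

\section{Introduction}

A rare event of a diffusion can be made frequent by adding a force to the dynamics, and the resulting bias can be removed by reweighting. For exponential averages of path functionals, one particular feedback force gives an estimator with zero variance. Hartmann and Sch\"utte \cite{HS} proposed to find it by gradient descent on a control functional, which up to an affine transformation is a relative entropy of path measures \cite{DMR}. Methods of this kind deform one feedback control into another in small steps. It is therefore of interest to know how long such a deformation must be, and whether the value of the functional bounds the length that remains.

The motivation for this article comes from Lie \cite{Lie16}, who attached to each control $u$ a norm $\Vert\cdot\Vert_u$ on the perturbations of $u$, and stated that the second variation of the functional is coercive in this norm \cite[Corollary 3.15]{Lie16}. That statement cannot hold as it stands, because adding a constant to the terminal cost raises the stated coercivity constant and leaves the second variation unchanged. Lie later gave an example in which relative entropy is not convex in the drift \cite[Example 4.7]{Lie21}. However, the norms $\Vert\cdot\Vert_u$ form a Riemannian metric, namely the Fisher--Rao metric of the laws of the stopped paths, and so they define a geodesic distance between feedback controls. The usual substitute for strong convexity is quadratic growth away from the minimiser. Does the control functional grow quadratically in this distance?

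We show that the answer depends only on the dimension $d$. We work with time-independent feedbacks, a fixed starting point, and the regularity conditions of Assumption \ref{asmp}. Let $G(u)$ be the excess cost of $u$ over the optimal control $\uopt$, in units of entropy. Theorem \ref{thm:main} states that in every dimension
\[
 \dist(u,\uopt)\le G(u)+7\sqrt{G(u)} .
\]
If $d\le2$, the term $G(u)$ is sharp, including its coefficient, for every choice of the data. Thus quadratic growth fails. If $d\ge3$, then
\[
 G(u)\ge \tfrac1{64}\dist(u,\uopt)^2
 \qquad\text{and}\qquad \sup_{u'}\dist(u,u')=2\pi\qquad\text{for every }u .
\]
Theorem \ref{thm:low} exhibits the dichotomy in the exit problem for a single potential well at low temperature. There the distance from the zero control to the optimal one grows like the Arrhenius exponent if $d\le2$, and converges to $2\pi$ if $d\ge3$.

The metric itself is well known. It underlies natural policy gradient methods \cite{Kakade,BS}, and its small noise limit is studied in \cite{GM}. Fisher--Rao lengths govern the efficiency of free energy calculations \cite{Crooks,GelmanMeng}, and the trust region method of Blessing et al.\ \cite{Blessing} takes steps of nearly equal Fisher--Rao length along one particular curve of controls. Convexity in the law, as opposed to the feedback, is treated in \cite{BCRW}. The closest estimates of the distance that we know are general ones. The intrinsic distance of a family of probability measures is at least the distance in the space of all probability measures, whose diameter is $\pi$; see \cite{Mielke}. In exponential and mixture families it is at most the square root of the \emph{sum} of the two relative entropies \cite[Proposition 8]{Nielsen}. Our dichotomy has a counterpart in hydrodynamics, where the volume preserving diffeomorphisms of a cube have finite $L^2$ diameter for $d\ge3$ \cite{Shnirelman} and infinite diameter for $d=2$ \cite{ER}.

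The present work differs from these in two ways. First, the control functional provides only one of the two relative entropies, and the other may be exponentially larger. Our upper bound needs only one, or even just the R\'enyi divergence of order $1/2$. Second, we take the infimum over all curves of feedbacks, with no bound on the forces, so that the lower bounds must hold uniformly over all drifts. To our knowledge, neither the diameter of this space nor the question of quadratic growth has been considered before. We do not use the second-order results of \cite{Lie16,Lie21}.

\section{Overview}\label{sec:overview}

Fix a temperature $\varepsilon>0$ and a parameter $\sigma>0$. We consider the diffusion
\begin{equation}\label{eq:sde}
 dX_t=(u-\nabla V)(X_t)\,dt+\sqrt{2\varepsilon}\,dB_t,
\end{equation}
stopped at its first exit time $\tau$ from $\Omega\subset\R^d$. The following holds throughout.

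\begin{assumption}\label{asmp}
For some $0<\alpha<1$,
\begin{enumerate}
\item[(i)] $\Omega$ is open, bounded, connected and of class $C^{2,\alpha}$, and $x\in\Omega$ is fixed;
\item[(ii)] the potential $V$ and the terminal cost $\kappa_t$ belong to $C^{2,\alpha}(\Ob)$, and the running cost $\kappa_r\ge0$ belongs to $C^\alpha(\Ob)$;
\item[(iii)] the space of controls $\U$ is either $C^{1,\alpha}(\Ob;\R^d)$ or its subspace $\{\nabla f\mid f\in C^{2,\alpha}(\Ob)\}$.
\end{enumerate}
\end{assumption}

We write $\mu^{u,y}$ for the law of the stopped path with $X_0=y$, and $E^{u,y}$ for its expectation. The \emph{law of $u$} means $\mu^{u,x}$. The open ball with centre $z$ and radius $r$ is $D(z,r)$, and $D_r:=D(x,r)$. The positive constants $c$ and $C$ may change from line to line.

\subsection{The control functional and the distance between controls}

The mean exit time is bounded uniformly in the starting point, in terms of $\varepsilon$, the supremum of the drift and the diameter of $\Omega$ (see the proof of \cite[Section 5.7, Lemma 7.4]{KS}). By the Markov property, $\tau$ then has an exponential moment of some small positive order. Put $M^\varphi_t:=(2\varepsilon)^{-1/2}\int_0^{t\wedge\tau}\varphi(X_s)\cdot dB_s$, where $B$ is the driving Brownian motion under $\mu^{u,y}$. Since $\tau$ is almost surely finite for every control, Girsanov's theorem gives
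\begin{equation}\label{eq:girsanov}
 \frac{d\mu^{u+\varphi,y}}{d\mu^{u,y}}=\mathcal E(M^\varphi)_\tau:=\exp\bigl(M^\varphi_\tau-\tfrac12\langle M^\varphi\rangle_\tau\bigr).
\end{equation}
The norm of \cite{Lie16} is
\[
 \Vert\varphi\Vert_u^2:=E^{u,x}\bigl[\langle M^\varphi\rangle_\tau\bigr].
\]
The relative entropy of the law of $u$ with respect to that of $u'$ is $H(u|u')=\frac12\Vert u-u'\Vert_u^2$.

Let $W:=\int_0^\tau\kappa_r(X_t)dt+\kappa_t(X_\tau)$, $\psi(y):=E^{0,y}[e^{-\sigma W}]$ and $F(\sigma,y):=-\sigma^{-1}\log\psi(y)$. The control functional is
\[
 \phi^{\sigma,x}(u):=E^{u,x}\bigl[W+(2\sigma)^{-1}\langle M^u\rangle_\tau\bigr].
\]
The control $\uopt:=2\varepsilon\nabla\log\psi$ belongs to $\U$, and its law is the zero-variance measure $e^{-\sigma W}\mu^{0,x}/\psi(x)$; see \S\ref{ssec:pde}. Hence the normalised excess cost satisfies
\begin{equation}\label{eq:gap}
 G(u):=\sigma\bigl(\phi^{\sigma,x}(u)-F(\sigma,x)\bigr)=H(u|\uopt).
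\end{equation}
We define
\[
 \dist(u_0,u_1):=\inf\int_0^1\Vert\partial_su_s\Vert_{u_s}\,ds,
\]
where the infimum is over all piecewise $C^1$ curves $(u_s)$ in $\U$ from $u_0$ to $u_1$.

Two classical lower bounds are available. By Taylor's formula and the exponential moment of $\tau$, we have $2\mathcal E(M^\varphi)_\tau^{1/2}=2+M_\tau^\varphi+O(\Vert\varphi\Vert_\infty^2)$ in $L^2(\mu^{u,x})$ as $\Vert\varphi\Vert_\infty\to0$. Thus $s\mapsto2(d\mu^{u_s,x}/d\mu^{0,x})^{1/2}$ moves with speed $\Vert\partial_su_s\Vert_{u_s}$ on the sphere of radius $2$ in $L^2(\mu^{0,x})$. Comparison with great circles gives
\begin{equation}\label{eq:sphere}
 \dist(u,u')\ge\rho(u,u'):=2\arccos\beta(u,u'),\qquad \beta(u,u'):=\int\sqrt{d\mu^{u,x}\,d\mu^{u',x}}.
\end{equation}
Here $\rho\le\pi$ is the Fisher--Rao distance in the space of all path measures. The same expansion shows that $\partial_sE^{u_s,x}[Z]=E^{u_s,x}[ZM_\tau^{\partial_su_s}]$ for a bounded path functional $Z$, which yields the Cram\'er--Rao inequality
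\begin{equation}\label{eq:CR}
 \bigl|\partial_sE^{u_s,x}[Z]\bigr|\le \Var^{u_s,x}(Z)^{1/2}\,\Vert\partial_su_s\Vert_{u_s}.
\end{equation}

\subsection{Elliptic equations and changes of drift}\label{ssec:pde}

The bijection $u\mapsto(u-\nabla V)/(2\varepsilon)$ of $\U$, together with the time change $t\mapsto2\varepsilon t$, preserves $\dist$, $H$ and $\beta$. In statements that involve only these quantities we may therefore use the \emph{normalised form}
\begin{equation}\label{eq:normal}
 dX_t=u(X_t)\,dt+dB_t,\qquad \A^u:=\tfrac12\Delta+u\cdot\nabla,\qquad \Vert\varphi\Vert_u^2=E^{u,x}\int_0^\tau|\varphi(X_t)|^2dt.
\end{equation}
We do so from here to the end of \S\ref{ssec:planar}.

If $k,f\in C^\alpha(\Ob)$ and $k\ge0$, then the equation $\A^uh-kh=f$ with boundary data in $C^{2,\alpha}(\Ob)$ has a unique solution in $C^{2,\alpha}(\Ob)$ \cite[Theorem 6.14]{GT}, which is given by the Feynman--Kac formula. For positive $h\in C^{2,\alpha}(\Ob)$, the control $u+\nabla\log h$ belongs to $\U$. Differentiation and It\^o's formula give the identities of Doob's transform:
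\begin{align}
 \A^{u+\nabla\log h}\Bigl(\frac fh\Bigr)&=\frac{h\A^uf-f\A^uh}{h^2},\label{eq:doob1}\\
 \frac{d\mu^{u+\nabla\log h,y}}{d\mu^{u,y}}&=\frac{h(X_\tau)}{h(y)}\exp\Bigl(-\int_0^\tau\frac{\A^uh}{h}(X_t)\,dt\Bigr).\label{eq:doob2}
\end{align}
The choice $h=\psi$ gives the description of $\uopt$ above.

\begin{lemma}\label{lem:transfer}
If $|u|,|u'|\le K$ on $\Omega$, then for every starting point $y$, event $\Lambda$ and $t>0$,
\[
 \mu^{u',y}(\Lambda)\le C/t+e^{2K^2t}\mu^{u,y}(\Lambda)^{1/2},
\]
where $C$ depends only on $K$ and the diameter of $\Omega$.
\end{lemma}
\begin{proof}
Markov's inequality bounds $\mu^{u',y}(\tau>t)$. On $\Lambda\cap\{\tau\le t\}$, use \eqref{eq:girsanov}, the Cauchy--Schwarz inequality and $E^{u,y}[\mathcal E(M^{u'-u})_t^2]\le e^{4K^2t}$.
\end{proof}

Thus probabilities that tend to zero for Brownian motion do so for bounded drifts, uniformly, and the same is true of probabilities that stay bounded away from zero. We shall also apply the lemma with a ball in place of $\Omega$. By Brownian scaling, for a ball whose radius is a fixed multiple of $r$ and drifts bounded by $K/r$, the comparison is uniform in $r$.

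\section{Metric analysis of the control functional}

In this section we first bound the distance by the relative entropy in every dimension. For $d\ge3$, we then construct curves of length close to $2\pi$ using the fact that a diffusion does not hit lines, and we show that $2\pi$ cannot be improved. For $d\le2$, we find an unbounded Lipschitz function on $\U$ using the fact that paths must cross. The main result is Theorem \ref{thm:main}.

\subsection{An entropy bound on the distance}

\begin{lemma}\label{lem:doob}
Let $u\in\U$, and let $h\in C^{2,\alpha}(\Ob)$ be positive.
\begin{enumerate}
\item[(i)] If $\A^uh=0$, then $\dist(u,u+\nabla\log h)\le\pi$.
\item[(ii)] If $\A^uh\ge0$ and $h=1$ on $\partial\Omega$, then $\dist(u,u+\nabla\log h)\le a+\pi\sqrt{2a}$, where $a:=-\log h(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The controls $u_\lambda:=u+\nabla\log(\lambda+h)$, $0\le\lambda\le\infty$, form a curve with the required end points, which is smooth in the parameter $1/(1+\lambda)$. For $0<\lambda<\infty$ put $g:=h/(\lambda+h)$. Then $\partial_\lambda u_\lambda=-\lambda^{-1}\nabla g$, and \eqref{eq:doob1} gives $\A^{u_\lambda}g=\lambda(\lambda+h)^{-2}\A^uh\ge0$. Hence $\A^{u_\lambda}(g^2)\ge|\nabla g|^2$. With $\theta:=h(x)$ and $q:=g(x)=\theta/(\lambda+\theta)$, Dynkin's formula yields
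\begin{equation}\label{eq:speed}
 \lambda^2\Vert\partial_\lambda u_\lambda\Vert_{u_\lambda}^2\le E^{u_\lambda,x}[g(X_\tau)^2]-q^2 .
\end{equation}

In case (i), $g(X)$ is a martingale with values in $[0,1]$. The right-hand side of \eqref{eq:speed} is then at most $q-q^2=\lambda\theta/(\lambda+\theta)^2$, and the length is at most
\[
 \int_0^\infty\frac{\sqrt\theta\,d\lambda}{\sqrt\lambda\,(\lambda+\theta)}=\pi .
\]

In case (ii), $\theta\le1$ by the maximum principle, and $g(X_\tau)=p:=1/(\lambda+1)$. We have
\[
 \sqrt{p^2-q^2}\le(p-q)+\sqrt{2q(p-q)},\qquad p-q=\frac{\lambda(1-\theta)}{(\lambda+1)(\lambda+\theta)}.
\]
The length is therefore at most
\[
 \int_0^\infty\frac{(1-\theta)\,d\lambda}{(\lambda+1)(\lambda+\theta)}+\sqrt{2(1-\theta)}\int_0^\infty\frac{\sqrt\theta\,d\lambda}{\sqrt\lambda\,(\lambda+\theta)}=a+\pi\sqrt{2(1-\theta)},
\]
and $1-\theta\le a$.
\end{proof}

\begin{theorem}\label{thm:entropy}
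Let $u_0,u_1\in\U$, $H:=H(u_1|u_0)$ and $H_{1/2}:=-2\log\beta(u_0,u_1)$. Then
\[
 \dist(u_0,u_1)\le H+\frac{3\pi}{\sqrt2}\sqrt H
 \qquad\text{and}\qquad
 \dist(u_0,u_1)\le H_{1/2}+3\pi\sqrt{H_{1/2}} .
\]
\end{theorem}
\begin{proof}
Put $w:=u_1-u_0$, and let $v$ solve $\A^{u_1}v=-\frac12|w|^2$ with $v=0$ on $\partial\Omega$. Then $v(x)=H$. We pass through the control $u_0-\nabla v$, which is the result of one step of policy iteration for $H(\cdot|u_0)$ from $u_1$. With $\zeta:=w+\nabla v$ we have
\[
 \A^{u_0}e^{-v}=\tfrac12|\zeta|^2e^{-v}\ge0,
\]
so Lemma \ref{lem:doob}(ii) gives $\dist(u_0,u_0-\nabla v)\le H+\pi\sqrt{2H}$. The segment $u_1-s\zeta$, $0\le s\le1$, joins $u_1$ to $u_0-\nabla v$, and along it
\[
 -\A^{u_1-s\zeta}v=\tfrac12|w|^2+s\zeta\cdot(\zeta-w)=\tfrac12|w-s\zeta|^2+\tfrac12s(2-s)|\zeta|^2 .
\]
By Dynkin's formula, $s(2-s)\Vert\zeta\Vert^2_{u_1-s\zeta}\le2H$. Since $\int_0^1(s(2-s))^{-1/2}ds=\pi/2$, the segment has length at most $\frac\pi2\sqrt{2H}$. This proves the first inequality.

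Let $\bar u:=(u_0+u_1)/2$. By \eqref{eq:girsanov},
\[
 \sqrt{d\mu^{u_0,x}\,d\mu^{u_1,x}}=\exp\Bigl(-\frac18\int_0^\tau|w(X_t)|^2dt\Bigr)d\mu^{\bar u,x}.
\]
By \eqref{eq:doob2}, the normalisation of this measure is the law of $u':=\bar u+\nabla\log h$, where $\A^{\bar u}h=\frac18|w|^2h$ and $h=1$ on $\partial\Omega$. Consequently $H(u'|u_0)+H(u'|u_1)=H_{1/2}$. Apply the first inequality to $(u_0,u')$ and $(u_1,u')$, and use $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$.
\end{proof}

\begin{corollary}\label{cor:tv}
If $\rho(u_0,u_1)\le\pi/3$, then $\dist(u_0,u_1)\le6\rho(u_0,u_1)$. In particular, the distance between two controls tends to zero, uniformly, with the total variation distance between their laws.
\end{corollary}
\begin{proof}
We have $H_{1/2}=\log(1+\tan^2(\rho/2))$, so $\sqrt{H_{1/2}}\le\tan(\rho/2)\le\sqrt3\rho/\pi\le1/\sqrt3$. Theorem \ref{thm:entropy} gives $\dist\le(3\sqrt3+1/\pi)\rho\le6\rho$. The last assertion holds because $1-\beta$ is at most the total variation distance.
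\end{proof}

\subsection{Short curves in dimension three and higher}

Let $d\ge3$, and write $p^u(y,K):=\mu^{u,y}(X\text{ visits }K)$. We recall some facts about Brownian motion in $\R^d$ \cite[Chapters 3 and 8]{MP}. From an exterior point $y$ it hits $D(z,\delta)$, or its closure, with probability $(\delta/|y-z|)^{d-2}$. It hits a compact set $K$ with probability at most $C\operatorname{cap}(K)\max_{z\in K}|y-z|^{2-d}$. Capacity is continuous along decreasing sequences of compact sets, and line segments have zero capacity. By Lemma \ref{lem:transfer} it follows that, for each $u\in\U$,
\begin{equation}\label{eq:polar}
 \sup_{y\in L}p^u(y,K_n)\to0
\end{equation}
whenever compact sets $K_n$ decrease to a subset of a line that is disjoint from the compact set $L\subset\Ob$.

We shall add to both controls a channel that leads from a point near $x$ to the boundary. The channel is almost never entered, so adding it costs almost no length. Conditioning the process to leave through the channel costs at most $\pi$, and the conditioned process hardly depends on the original control.

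\begin{proposition}\label{prop:upper}
If $d\ge3$, then $\dist(u_0,u_1)\le2\pi$ for all $u_0,u_1\in\U$.
\end{proposition}
\begin{proof}
Let $\Gamma:=\{x+te_1\mid t\ge0\}\cap\Ob$. By \eqref{eq:girsanov}, if two controls agree outside a compact set, then their laws agree on the paths that avoid this set.

\emph{Step 1: we may assume that $u_0=u_1$ on $O\cap\Ob$ for an open set $O\supset\Gamma$.} Let $w:=u_1-u_0$. To cut off $w$ by a smooth function $0\le\chi\le1$ will mean to replace it by $(1-\chi)w$. In the gradient case we instead write $w=\nabla f$ with $f(x)=0$, and replace $f$ by $(1-\chi)f$.

First take $\chi=1$ near $x$, supported in $D_r$, with $|\nabla\chi|\le C/r$. The change in $u_1$ is supported in $D_r$ and bounded uniformly in $r$. Its $\Vert\cdot\Vert_{u_1}$-norm tends to zero with $r$ by dominated convergence, and by Pinsker's inequality so does the change in the law, in total variation. Fix a small $r$. Now $w$, or $f$, vanishes on an open ball $D'$ centred at $x$. Cut off again, with $\chi=1$ near $\Gamma$ and with supports that shrink to $\Gamma$. The change in the control is supported in compact sets that decrease to $\Gamma\setminus D'$, so the change in the law tends to zero by \eqref{eq:polar}. By Corollary \ref{cor:tv}, we have moved $u_1$ by an arbitrarily small distance.

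\emph{Step 2: the shape of the channel.} Fix $0<\eta<1/4$. Let $z:=x+re_1$, $\delta:=\theta r$ and $D:=D(z,\delta)$. Let $K$ be the union of $\overline D(z,2\delta)$ and the set of points of $\Ob$ at Euclidean distance at most $\delta'$ from $\{z+te_1\mid t\ge0\}$. Put $p_i:=p^{u_i}(x,D)$. We claim that $\theta$, $r$ and $\delta'$ can be chosen so that $\overline D(z,2\delta)\subset\Omega$, $K\subset O\setminus\{x\}$, and
\begin{equation}\label{eq:channel}
 p^{u_i}(x,K)\le\eta,\qquad \sup_{y\in\Ob\setminus O}p^{u_i}(y,K)\le\eta p_i\qquad(i=0,1).
\end{equation}

Brownian motion from $x$ hits $\overline D(z,2\delta)$ with probability $(2\theta)^{d-2}$. By Lemma \ref{lem:transfer} we can fix $\theta<1/4$ so that $p^{u_i}(x,\overline D(z,2\delta))\le\eta/2$ for all small $r$. As $r\to0$, scaling gives $p^0(x,D)\to\theta^{d-2}$, so $p_i$ stays bounded away from zero. Meanwhile $\sup_{y\in\Ob\setminus O}p^{u_i}(y,\overline D_{2r})\to0$ by \eqref{eq:polar}. Fix $r$ so that this supremum is at most $\eta p_i/2$ and $\overline D_{2r}\subset O\cap\Omega$. Finally, by \eqref{eq:polar}, for small $\delta'$ the second part of $K$ lies in $O\setminus\{x\}$ and contributes at most $\eta p_i/2$ to each probability in \eqref{eq:channel}. This proves the claim.

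\emph{Step 3: the force in the channel.} Use coordinates $y=z+(t,y')$ with $y'\in\R^{d-1}$. Choose a smooth function $R$ with $R(t)=4\delta^2-t^2$ for $t\le\delta$ and $0<R(t)\le\max\{4\delta^2-t^2,(\delta')^2\}$ for $t\ge\delta$. Put
\[
 \zeta(y):=e^{at}\bigl(R(t)-|y'|^2\bigr),\qquad S:=\{y\in\Ob\mid\zeta(y)\ge0\}.
\]
Then $S\subset K$, and $\zeta>0$ on $\overline D$. A critical point of $\zeta$ satisfies $y'=0$ and $aR+R'=0$. Since $R\ge0$ and $R'>0$ on $[-2\delta,0)$, and $R>0$ on $[0,\infty)$, we can fix $a$ so large that the compact set $S$ contains no critical point.

A path that visits $D$ spends a positive time there. We can therefore fix $k$ such that
\begin{equation}\label{eq:kill}
 1-E^{u_i,x}\exp\Bigl(-k\int_0^\tau 1_D(X_t)\,dt\Bigr)\ge\frac{p_i}2\qquad(i=0,1).
\end{equation}
Let $\Psi:=A\max\{\zeta,0\}^m$ with $m\ge4$. If $m$ is large, then on $\{\zeta>0\}\cap\Ob$,
\[
 \A^{u_i}\Psi=\frac{m\Psi}{\zeta^2}\Bigl(\frac{m-1}2|\nabla\zeta|^2+\zeta\A^{u_i}\zeta\Bigr)\ge2k\Psi .
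\]
Fix such an $m$, and choose $A$ so that $\Psi\ge1$ on $D$. Then $\A^{u_i}\Psi/(1+\Psi)\ge k1_D$ on $\Omega$. The control $\tilde u_i:=u_i+\nabla\log(1+\Psi)$ equals $u_i$ outside $K$. By \eqref{eq:channel}, the laws of $u_i$ and $\tilde u_i$ differ by at most $\eta$ in total variation.

\emph{Step 4: conditioning.} Put $\gamma:=\Psi/(1+\Psi)$ and $h_i(y):=E^{\tilde u_i,y}[\gamma(X_\tau)]$, so that $h_i\in C^{2,\alpha}(\Ob)$ and $\A^{\tilde u_i}h_i=0$. Since $\Psi(x)=0$, it follows from \eqref{eq:doob2} and \eqref{eq:kill} that
\[
 h_i(x)=1-E^{u_i,x}\exp\Bigl(-\int_0^\tau\frac{\A^{u_i}\Psi}{1+\Psi}(X_t)\,dt\Bigr)\ge\frac{p_i}2 .
\]
On the other hand $\gamma\le1_K$, so $h_i(y)\le p^{\tilde u_i}(y,K)=p^{u_i}(y,K)\le\eta p_i$ for $y\in\Ob\setminus O$. By the strong Markov property, the probability measure
\[
 \nu_i:=\frac{\gamma(X_\tau)}{h_i(x)}\,\mu^{\tilde u_i,x}
\]
gives mass at most $2\eta$ to the paths that leave $O$. On the remaining paths $\nu_0$ and $\nu_1$ are proportional, because $\tilde u_0=\tilde u_1$ on $O\cap\Ob$. Thus $\nu_0$ and $\nu_1$ differ by at most $2\eta$ in total variation.

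By \eqref{eq:doob2}, the law of $\hat u_i:=\tilde u_i+\nabla\log(\lambda+h_i)$ tends to $\nu_i$ in total variation as $\lambda\downarrow0$. Fix $\lambda>0$ so that the laws of $\hat u_0$ and $\hat u_1$ differ by at most $3\eta$. In the chain
\[
 u_0,\quad\tilde u_0,\quad\hat u_0,\quad\hat u_1,\quad\tilde u_1,\quad u_1,
\]
the second and fourth steps have length at most $\pi$ by Lemma \ref{lem:doob}(i). The lengths of the other three tend to zero with $\eta$ by Corollary \ref{cor:tv}.
\end{proof}

\subsection{Controls at distance close to $2\pi$}

A mixture of two laws overlaps both of them. We now show that a feedback cannot imitate such a mixture when one of the laws returns many times to a region in which the two drifts differ.

For $\overline D_{3R}\subset\Omega$, a \emph{passage} is a piece of the path that runs from $\overline D_{2R}$ until it reaches $\partial D_{3R}$. The first passage starts at time zero, and each later one starts at the next return to $\overline D_{2R}$. Let $J_R$ be the number of passages, and let $\tau_R$ be the first exit time from $D_R$. If, from every point of $\partial D_{3R}$, the probability of reaching $\partial\Omega$ before $\overline D_{2R}$ is at most $p\in(0,1)$, then
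\begin{equation}\label{eq:passages}
 \mu^{u,x}(J_R\ge j)\ge(1-p)^{j-1},\qquad E^{u,x}[J_R]\ge1/p .
\end{equation}

\begin{lemma}\label{lem:far}
Given $d$ and $R,K,T,\eta>0$ with $\sqrt{2\eta}+e^{-T/32}<1$, there is an integer $j$, independent of $\Omega$, with the following property. If $\overline D_{3R}\subset\Omega$, if $|u_0|,|u_1|\le K$ on $D_{3R}$, and if
\begin{equation}\label{eq:far}
 \mu^{u_0,x}(J_R<j)\le\eta,\qquad \mu^{u_1,x}\Bigl(\int_0^{\tau_R}|u_1-u_0|^2(X_t)\,dt<2T\Bigr)\le\eta,
\end{equation}
then $\dist(u_0,u_1)\ge4\arccos\bigl(\sqrt{2\eta}+e^{-T/32}\bigr)$.
\end{lemma}
\begin{proof}
Let $u\in\U$ be arbitrary, and put $Q_i:=\int_0^\tau|u-u_i|^2(X_t)dt$. Under $\mu^{u_i,x}$, with $M:=M^{u-u_i}$, the affinity $\beta(u,u_i)$ is the mean of $\mathcal E(M)_\tau^{1/2}=\mathcal E(M/2)_\tau e^{-Q_i/8}$. Using the Cauchy--Schwarz inequality on $\{Q_i<T/4\}$, we obtain
\begin{equation}\label{eq:affinity}
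 \beta(u,u_i)\le\mu^{u_i,x}(Q_i<T/4)^{1/2}+e^{-T/32}.
\end{equation}
We claim that the probability in \eqref{eq:affinity} is at most $2\eta$ for at least one $i$.

Let $w:=u_1-u_0$, $S:=\{y\in D_R\mid|u-u_0|(y)\ge|w(y)|/2\}$ and $f:=1_S|w|^2$. Then $0\le f\le4K^2$, and on $D_R$ we have
\[
 4|u-u_0|^2\ge f,\qquad 4|u-u_1|^2\ge|w|^2-f .
\]
The Green function of $D_R$ is integrable. By Markov's inequality and Lemma \ref{lem:transfer}, there is thus a $\delta>0$, depending only on $d,R,K,T,\eta$, such that $\int f\,dy\le\delta$ implies $\mu^{u_1,x}(\int_0^{\tau_R}f(X_t)dt>T)\le\eta$. In that case the claim holds with $i=1$, by \eqref{eq:far}.

Suppose that $\int f\,dy>\delta$. The Green function of $D_{3R}$ is bounded below on $\overline D_{2R}\times D_R$. For Brownian motion, the integral of $f$ over a passage therefore has mean at least $c\delta$, and its second moment is at most $C$. By the Paley--Zygmund inequality and Lemma \ref{lem:transfer}, under $\mu^{u_0,x}$ each passage contributes at least $c_1$ to $\int_0^\tau f(X_t)dt$ with conditional probability at least $c_1$, where $c_1=c_1(d,R,K,\delta)\in(0,1)$. Choose $j$ so that a binomial variable with parameters $(j,c_1)$ is less than $T/c_1$ with probability at most $\eta$. Then the claim holds with $i=0$.

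Hence every $u\in\U$ satisfies $\max_i\rho(u,u_i)\ge2\arccos(\sqrt{2\eta}+e^{-T/32})$. Every curve from $u_0$ to $u_1$ contains a point $u$ with $\rho(u,u_0)=\rho(u,u_1)$. Applying \eqref{eq:sphere} to its two parts completes the proof.
\end{proof}

\begin{corollary}\label{cor:far}
In every dimension, $\sup_{u_0\in\U}\dist(u_0,u_1)\ge2\pi$ for each $u_1\in\U$.
\end{corollary}
\begin{proof}
Fix $R$ with $\overline D_{4R}\subset\Omega$, and let $T$ be large and $\eta$ small. With $\xi:=|y-x|$ and $U(\xi):=\max\{\xi-3R,0\}^4$, put $u_0:=u_1+ke_1-A\nabla U$. Choose $k>0$ so that $\mu^{u_1,x}(k^2\tau_R<2T)\le\eta$. This gives the second condition in \eqref{eq:far}, and fixes $K$ and $j$ independently of $A$. If $C=\Vert u_1\Vert_\infty+k+d/R$, then the radial function $f(\xi):=\int_{2R}^\xi e^{2AU(s)-2Cs}ds$ satisfies $\A^{u_0}f\le0$ for $\xi\ge2R$. So \eqref{eq:passages} holds with $p=f(3R)/f(4R)$, which tends to zero as $A\to\infty$. Lemma \ref{lem:far} therefore applies for large $A$. Now let $T\to\infty$ and $\eta\to0$.
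\end{proof}

\subsection{Circuits in dimensions one and two}\label{ssec:planar}

Let $d\le2$ and $\overline D_{4r}\subset\Omega$, and put $A_r:=\overline D_{2r}\setminus D_r$. We call a compact time interval $I$ a \emph{circuit} if $x$ lies in a bounded component of $\R^d\setminus(X(I)\cap A_r)$. For $d=1$, this means that the path visits $A_r$ on both sides of $x$ during $I$. The trace of a circuit has diameter at least $2r$, and every compact interval that contains a circuit is one. Being a circuit is a closed condition on the path and the interval, because a curve from $x$ to infinity that avoids a compact set also avoids a neighbourhood of it.

Let $T_0:=0$, and let $T_{j+1}$ be the first $t$ for which $[T_j,t]$ is a circuit, or $\infty$ if there is none. These are stopping times. Define
\[
 N_r:=\#\{j\ge1\mid T_j<\infty\}.
\]
In any family of circuits with disjoint interiors, the $j$-th ends no earlier than $T_j$, by induction. Thus $N_r$ is the largest size of such a family. If $\vartheta_t$ denotes the time shift, it follows that
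\begin{equation}\label{eq:shift}
 t\mapsto N_r\circ\vartheta_t\ \text{ is nonincreasing},\qquad N_r=j+N_r\circ\vartheta_{T_j}\ \text{ on }\{T_j<\infty\}.
\end{equation}

The next lemma requires no bound on the drift. It combines the maximum principle with the topology of the plane, an idea familiar from planar Harnack inequalities \cite{Serrin}.

\begin{lemma}\label{lem:circuits}
If $d\le2$, then for all $u_0,u_1\in\U$,
\[
 \log\bigl(2+E^{u_0,x}[N_r]\bigr)\le\log\bigl(2+E^{u_1,x}[N_r]\bigr)+\dist(u_0,u_1).
\]
\end{lemma}
\begin{proof}
Fix $u\in\U$ and $k\in\mathbb N$, and put $Z:=\min\{N_r,k\}$ and $m(y):=E^{u,y}[Z]$. We first show that
\begin{equation}\label{eq:harnack}
 m(y)\le1+m(x)\qquad\text{for all }y\in\Ob .
\end{equation}
Let $a>m(x)$. By \eqref{eq:shift} and the strong Markov property, the process started at $x$ visits any given compact subset of $\{m>a\}$ with probability at most $m(x)/a<1$. The probability of visiting a Borel set is the supremum of the probabilities of visiting its compact subsets \cite[Section I.10]{BG}. Hence there is a continuous path from $x$ to $\partial\Omega$ on whose trace $K$ we have $m\le a$. We now regard $K$ as a fixed compact set. The trace of every circuit meets $K$. Thus, from any starting point, the time $T$ of the first visit to $K$ satisfies $T\le T_1$, and \eqref{eq:shift} gives $Z\le(1+Z\circ\vartheta_T)1_{\{T<\infty\}}$. The strong Markov property yields $m(y)\le1+a$, which proves \eqref{eq:harnack}.

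Next, by \eqref{eq:shift},
\[
 Z^2=\sum_{j=1}^k1_{\{T_j<\infty\}}\bigl(2(Z-j)+1\bigr)\le\sum_{j=1}^k1_{\{T_j<\infty\}}\bigl(2Z\circ\vartheta_{T_j}+1\bigr).
\]
Together with \eqref{eq:harnack}, this gives $E^{u,x}[Z^2]\le m(x)(2m(x)+3)$, and so $\Var^{u,x}(Z)\le(2+m(x))^2$. By \eqref{eq:CR}, the function $u\mapsto\log(2+E^{u,x}[Z])$ is $1$-Lipschitz with respect to $\dist$. Let $k\to\infty$.
\end{proof}

From any point of $\overline D_{2r}$, Brownian motion completes a circuit before leaving $D_{3r}$ with probability bounded below by an absolute constant. For $d=2$ it suffices that it stay close to a smooth curve that goes around $x$ in the interior of $A_r$ and crosses itself transversally. By Lemma \ref{lem:transfer} and the strong Markov property,
\begin{equation}\label{eq:NJ}
 E^{u,x}[N_r]\ge c(K)\,E^{u,x}[J_r]\qquad\text{if }|u|\le K/r\text{ on }D_{3r}.
\end{equation}

\begin{proposition}\label{prop:planar}
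Let $d\le2$ and $u_0\in\U$. There are controls $u_r\in\U$, defined for small $r>0$, and a constant $C$, such that $H(u_r|u_0)\to\infty$ as $r\to0$ and $\dist(u_0,u_r)\ge H(u_r|u_0)-C$.
\end{proposition}
\begin{proof}
All constants are independent of $r$. Let $K:=\Vert u_0\Vert_\infty$, and let $\ell:=1/r$ if $d=1$ and $\ell:=\log(1/r)$ if $d=2$. Choose a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,2]$ and $\chi=1$ on $[3,\infty)$. Define radial functions of $\xi=|y-x|$ by
\[
 f(\xi):=r^{d-2}\int_{2r}^\xi s^{1-d}e^{-2Ks}ds,\qquad g(\xi):=1+r^{d-2}\int_0^\xi\chi(s/r)s^{1-d}e^{2Ks}ds .
\]
Then $\Delta f=-2Kf'$ and $\Delta g\ge2Kg'$. Hence $\A^{u_0}f\le0$ outside $D_{2r}$, and $\A^{u_0}g\ge0$ on $\Omega$. For small $r$, both functions lie between $c\ell$ and $C\ell$ on $\partial\Omega$. Moreover $f(3r)\le1$, $g=1$ on $\overline D_{2r}$, $g(4r)\ge5/4$ and $|\nabla\log g|\le C/r$.

Put $u_r:=u_0+\nabla\log g$. By \eqref{eq:doob2}, the density of its law with respect to that of $u_0$ is at most $C\ell$. Therefore
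\begin{equation}\label{eq:Hell}
 H(u_r|u_0)\le\log\ell+C .
\end{equation}
Optional stopping for $f(X)$ shows that \eqref{eq:passages} holds for $u_0$ with $R=r$ and $p=C/\ell$. By \eqref{eq:NJ}, $E^{u_0,x}[N_r]\ge c\ell$.

Under the control $u_r$, the process $1/g(X)$ is a supermartingale by \eqref{eq:doob1}. From $\partial D_{4r}$, the path therefore visits $\overline D_{2r}$ with probability at most $4/5$. From $y\in A_r$, it reaches $\partial D_{4r}$ without leaving the half-space $\{y'\mid(y'-x)\cdot(y-x)>0\}$ with probability at least $c$, by Lemma \ref{lem:transfer}. A path that does so and never returns to $\overline D_{2r}$ has no circuit. Thus $\mu^{u_r,y}(T_1<\infty)\le1-c/5$ for $y\in A_r$. The same bound holds for every $y$, by the strong Markov property at the first visit to $A_r$. It follows that $E^{u_r,x}[N_r]\le C$.

Lemma \ref{lem:circuits} now gives $\dist(u_0,u_r)\ge\log\ell-C$. With \eqref{eq:Hell} this proves the inequality, and with Theorem \ref{thm:entropy} it shows that $H(u_r|u_0)\to\infty$.
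\end{proof}

\subsection{Growth of the control functional}

We return to the general form \eqref{eq:sde}. Recall that $G(u)=\sigma(\phi^{\sigma,x}(u)-F(\sigma,x))$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{asmp} holds, and let $\varepsilon,\sigma>0$.
\begin{enumerate}
\item[(i)] In every dimension, $\dist(u,\uopt)\le G(u)+7\sqrt{G(u)}$ for all $u\in\U$.
\item[(ii)] If $d\ge3$, then $\rho\le\dist\le6\rho$ on $\U\times\U$, and every $u\in\U$ satisfies
\[
 \sup_{u'\in\U}\dist(u,u')=2\pi,\qquad \phi^{\sigma,x}(u)\ge F(\sigma,x)+\frac{\dist(u,\uopt)^2}{64\,\sigma}.
\]
\item[(iii)] If $d\le2$, then there are $u_n\in\U$ with $G(u_n)\to\infty$ and $\dist(u_n,\uopt)/G(u_n)\to1$. In particular, $\U$ has infinite diameter, and there is no $\gamma>0$ such that $G\ge\gamma\dist(\cdot,\uopt)^2$ on $\U$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (i) follows from \eqref{eq:gap} and Theorem \ref{thm:entropy}, since $3\pi/\sqrt2<7$.

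Let $d\ge3$. The supremum is given by Proposition \ref{prop:upper} and Corollary \ref{cor:far}. The comparison with $\rho$ follows from \eqref{eq:sphere}, from Corollary \ref{cor:tv} when $\rho\le\pi/3$, and from Proposition \ref{prop:upper} when $\rho>\pi/3$. If $G(u)\le1$, then (i) gives $\dist(u,\uopt)\le8\sqrt{G(u)}$. If $G(u)>1$, the same bound holds because $2\pi<8$. This proves (ii).

Statement (iii) follows from (i) and Proposition \ref{prop:planar} with $u_0=\uopt$.
\end{proof}

\paragraph{Remark on the class of controls.}
The curves in Proposition \ref{prop:upper} use very large forces on very thin sets, and they depend on both end points. They describe the geometry of $\U$, but they do not provide an algorithm for finding $\uopt$. If curves are confined to a finite-dimensional subspace, as in \cite{HS}, then distances can only increase. Our lower bounds on the distance between two controls in the subspace thus remain valid, whereas the upper bounds need not.

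\section{Exit from a potential well at low temperature}

In this section we determine how far the uncontrolled dynamics is from the zero-variance dynamics when the exit is a rare event. We keep $\sigma$ fixed and let $\varepsilon\to0$.

\begin{assumption}\label{asmp:well}
The costs are $\kappa_r=1$ and $\kappa_t=0$, so that $\psi(y)=E^{0,y}[e^{-\sigma\tau}]$. The starting point $x$ is the only critical point of $V$ in $\Ob$, the Hessian $\nabla^2V(x)$ is positive definite, and the outer normal derivative of $V$ is positive on $\partial\Omega$.
\end{assumption}

Let $\overline V:=\min_{\partial\Omega}V-V(x)>0$. We use two results of Freidlin--Wentzell theory \cite[Theorem 5.7.11 and Lemma 5.7.18]{DZ}. First,
\begin{equation}\label{eq:arrhenius}
 \varepsilon\log E^{0,x}[\tau]\to\overline V .
\end{equation}
Second, for each $\eta>0$ there is a $t<\infty$ such that $\mu^{0,x}(\tau\le t)\ge e^{-(\overline V+\eta)/\varepsilon}$ for all small $\varepsilon$. The latter implies that
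\begin{equation}\label{eq:psi}
 -\log\psi(x)\le(\overline V+o(1))/\varepsilon .
\end{equation}

\subsection{The distance to the optimal control}

\begin{theorem}\label{thm:low}
Suppose that Assumptions \ref{asmp} and \ref{asmp:well} hold. Then, as $\varepsilon\to0$,
\[
 \varepsilon\dist(0,\uopt)\to\overline V\quad\text{if }d\le2,\qquad\qquad \dist(0,\uopt)\to2\pi\quad\text{if }d\ge3 .
\]
\end{theorem}
\begin{proof}
We use the variable $z=(y-x)/\sqrt{2\varepsilon}$ and leave time unchanged. This brings the problem isometrically into the form \eqref{eq:normal}, on a dilated domain $\Omega_\varepsilon$ with starting point $0$. The zero control and the optimal control become
\[
 u_0=-\nabla V_\varepsilon,\qquad u_1=u_0+\nabla\log\psi,\qquad\text{where }V_\varepsilon(z):=\frac{V(x+\sqrt{2\varepsilon}z)-V(x)}{2\varepsilon}\ge0 .
\]
Here $\psi$ is regarded as a function of $z$, and $\A^{u_0}\psi=\sigma\psi$. We write $\mu_i$ and $E_i$ for the law of $u_i$ and its expectation. With constants independent of $\varepsilon$, Assumption \ref{asmp:well} gives
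\begin{equation}\label{eq:ou}
 c|z|\le|u_0(z)|\le C|z|,\quad|\nabla u_0|\le C\quad\text{on }\Omega_\varepsilon,\qquad z\cdot u_0(z)\le-c|z|^2\quad\text{for }|z|\le c\varepsilon^{-1/2}.
\end{equation}

\emph{The case $d\le2$.} Since $d\mu_1/d\mu_0=e^{-\sigma\tau}/\psi(0)$, we have $H(u_1|u_0)\le-\log\psi(0)$. The upper bound follows from \eqref{eq:psi} and Theorem \ref{thm:entropy}.

For the lower bound we count circuits. By \eqref{eq:ou}, we can fix $r$ independently of $\varepsilon$ so that
\[
 \A^{u_0}V_\varepsilon=\tfrac12\Delta V_\varepsilon-|u_0|^2\le-1+C1_{D_{2r}} .
\]
Dynkin's formula gives $E_0[\tau]\le CE_0\int_0^\tau1_{D_{2r}}(X_t)dt$. All the time spent in $D_{2r}$ falls within passages, and each passage has conditional mean duration at most $C$. With \eqref{eq:NJ} we obtain
\begin{equation}\label{eq:many}
 E_0[\tau]\le CE_0[J_r]\le CE_0[N_r].
\end{equation}
From a point of $A_r$, the process with drift $u_0$ stays within $r/2$ of that point for one unit of time with probability at least $c$, by Lemma \ref{lem:transfer}. It completes no circuit while doing so. Hence $\sup_zE^{u_0,z}[e^{-\sigma T_1}]\le q$ for some $q<1$ independent of $\varepsilon$. Since $T_j\le\tau$ on $\{N_r\ge j\}$, the strong Markov property gives $\mu_1(N_r\ge j)\le\min\{1,q^j/\psi(0)\}$. Summing over $j$ and using \eqref{eq:psi}, we find that $E_1[N_r]\le C/\varepsilon$. Lemma \ref{lem:circuits}, \eqref{eq:many} and \eqref{eq:arrhenius} now yield $\dist(u_0,u_1)\ge(\overline V-o(1))/\varepsilon$.

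\emph{The case $d\ge3$.} The upper bound is Proposition \ref{prop:upper}. Fix a large $T$ and a small $\eta$. We verify the hypotheses of Lemma \ref{lem:far} for a large fixed $R\ge1$ and all sufficiently small $\varepsilon$. The constants below are independent of $R$ and $\varepsilon$.

Let $|z|\le3R$. On the ball with centre $z$ and radius $(1+|z|)^{-1}$, rescaled to unit size, the equation $\A^{u_0}\psi=\sigma\psi$ has uniformly bounded and uniformly Lipschitz coefficients. Harnack's inequality and the interior Schauder estimate \cite[Theorems 8.20 and 6.2]{GT} therefore give $|\nabla\log\psi(z)|\le C(1+|z|)$. Thus $|u_0|,|u_1|\le CR$ on $D_{3R}$, and $\psi\le e^{CR^2}\psi(0)$ on $D_R$.

With $w:=u_1-u_0$, the density of $\mu_1$ with respect to $\mu_0$ up to time $t$ is
\[
 \mathcal E(M^w)_t=e^{-\sigma(t\wedge\tau)}\psi(X_{t\wedge\tau})/\psi(0).
\]
Let $\Lambda:=\{\tau_R\le R^3\}$. It follows that $\mu_1(\Lambda^c)\le e^{CR^2-\sigma R^3}$. By \eqref{eq:ou},
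\begin{equation}\label{eq:quartic}
 \A^{u_0}|z|^4\le(2d+4)|z|^2-4c|z|^4\le C\qquad\text{for }|z|\le c\varepsilon^{-1/2},
\end{equation}
so Dynkin's formula gives $R^4\mu_0(\Lambda)\le CR^3$. On the event $\Lambda':=\{\langle M^w\rangle_{\tau_R}<2T\}$ we have $\mathcal E(M^w)_{\tau_R}^2\le e^{2T}\mathcal E(2M^w)_{\tau_R}$. By the Cauchy--Schwarz inequality,
\[
 \mu_1(\Lambda')\le\mu_1(\Lambda^c)+e^T\mu_0(\Lambda)^{1/2}\le e^{CR^2-\sigma R^3}+Ce^TR^{-1/2}.
\]
Fix $R$ so large that this is at most $\eta$, and that the middle expression in \eqref{eq:quartic} is negative for $|z|\ge2R$. Then the second condition in \eqref{eq:far} holds. Optional stopping for $|X|^4$ shows that \eqref{eq:passages} holds for $u_0$ with $p=CR^4\varepsilon^2$. The integer $j$ of Lemma \ref{lem:far} does not depend on $\varepsilon$, so the first condition holds for small $\varepsilon$. Hence
\[
 \liminf_{\varepsilon\to0}\dist(u_0,u_1)\ge4\arccos\bigl(\sqrt{2\eta}+e^{-T/32}\bigr),
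\]
and it remains to let $T\to\infty$ and $\eta\to0$.
\end{proof}

\subsection{A lower bound for trust region methods}

Trust region methods, such as that of \cite{Blessing}, constrain the relative entropy between successive iterates. The following bound holds for time-independent feedbacks, whatever the rule by which the iterates are chosen.

\begin{corollary}
Suppose that Assumptions \ref{asmp} and \ref{asmp:well} hold, and let $d\le2$ and $0<\delta\le1$. If $0=u_0,u_1,\dots,u_n=\uopt$ are controls in $\U$ with $\min\{H(u_{i+1}|u_i),H(u_i|u_{i+1})\}\le\delta$ for each $i$, then
\[
 n\ge\frac{\overline V-o(1)}{8\,\varepsilon\sqrt\delta}\qquad\text{as }\varepsilon\to0,
\]
where the error term depends neither on $\delta$ nor on the iterates.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:entropy}, $\dist(u_i,u_{i+1})\le8\sqrt\delta$. Apply the triangle inequality and Theorem \ref{thm:low}.
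\end{proof}

\section{Conclusion}

We studied the control functional of exit time importance sampling in the Fisher--Rao geometry of time-independent feedback controls on a bounded regular domain. Although the functional is not convex in general, its excess value bounds the geodesic distance to the optimal control, with constants that do not depend on the data. Quadratic growth holds globally exactly when $d\ge3$. In those dimensions a feedback can send part of the probability along a channel that the remaining paths almost never meet, and the space of controls has diameter $2\pi$. In dimensions one and two every such channel is crossed by the paths that circle the starting point. The logarithm of the mean number of circuits is then a Lipschitz function of the control, and the diameter is infinite. We have not determined the best values of the constants $6$ and $1/64$ in Theorem \ref{thm:main}.

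\begin{thebibliography}{99}
\small
\bibitem{BS} J.~A. Bagnell and J.~Schneider, \emph{Covariant policy search}, in Proceedings of IJCAI, 2003.
\bibitem{BCRW} Y.~Bai, L.-P. Chaintron, Z.~Ren, and S.~Wang, \emph{Convex geometry of diffusion laws and gradient flows for stochastic control}, arXiv:2610.03487, 2026.
\bibitem{Blessing} D.~Blessing, J.~Berner, L.~Richter, C.~Domingo-Enrich, Y.~Du, A.~Vahdat, and G.~Neumann, \emph{Trust region constrained measure transport in path space for stochastic optimal control and inference}, arXiv:2508.12511, 2025.
\bibitem{BG} R.~M. Blumenthal and R.~K. Getoor, \emph{Markov Processes and Potential Theory}, Academic Press, 1968.
\bibitem{Crooks} G.~E. Crooks, \emph{Measuring thermodynamic length}, Phys. Rev. Lett., 99 (2007), 100602.
\bibitem{DMR} P.~Dai Pra, L.~Meneghini, and W.~J. Runggaldier, \emph{Connections between stochastic control and dynamic games}, Math. Control Signals Systems, 9 (1996), pp.~303--326.
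\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{ER} Y.~Eliashberg and T.~Ratiu, \emph{The diameter of the symplectomorphism group is infinite}, Invent. Math., 103 (1991), pp.~327--340.
\bibitem{GelmanMeng} A.~Gelman and X.-L. Meng, \emph{Simulating normalizing constants: from importance sampling to bridge sampling to path sampling}, Statist. Sci., 13 (1998), pp.~163--185.
\bibitem{GM} B.~Gess and J.~M\"uller, \emph{The advective Fisher--Rao geometry of deterministic measure transport}, arXiv:2608.12111, 2026.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
\bibitem{HS} C.~Hartmann and C.~Sch\"utte, \emph{Efficient rare event simulation by optimal nonequilibrium forcing}, J. Stat. Mech. Theory Exp., (2012), P11004.
\bibitem{Kakade} S.~Kakade, \emph{A natural policy gradient}, in Advances in Neural Information Processing Systems 14, 2001.
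\bibitem{KS} I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.
\bibitem{Lie16} H.~C. Lie, \emph{Convexity of a stochastic control functional related to importance sampling of It\^o diffusions}, arXiv:1603.05900, 2016.
\bibitem{Lie21} H.~C. Lie, \emph{Fr\'echet derivatives of expected functionals of solutions to stochastic differential equations}, arXiv:2106.09149, 2021.
\bibitem{Mielke} A.~Mielke, \emph{Some notes on the Hellinger distance and various Fisher--Rao distances}, arXiv:2510.02537, 2025.
\bibitem{MP} P.~M\"orters and Y.~Peres, \emph{Brownian Motion}, Cambridge University Press, 2010.
\bibitem{Nielsen} F.~Nielsen, \emph{Approximation and bounding techniques for the Fisher--Rao distances between parametric statistical models}, arXiv:2403.10089, 2024.
\bibitem{Serrin} J.~Serrin, \emph{On the Harnack inequality for linear elliptic equations}, J. Analyse Math., 4 (1955/56), pp.~292--308.
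\bibitem{Shnirelman} A.~I. Shnirelman, \emph{On the geometry of the group of diffeomorphisms and the dynamics of an ideal incompressible fluid}, Mat. Sb., 128 (1985), pp.~82--109.
\end{thebibliography}

\end{document}
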